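# Optimal Regret Exponents for Unconstrained Optimization of Non-Orthogonal Projection Pursuit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit models are sums of univariate functions of unknown linear projections. We determine how the unknown directions affect the regret exponent in kernelized bandit optimization. The components lie in the RKHS of a known Lipschitz stationary kernel with a unimodal spectral density. The objective has a global maximizer in the unit ball, and noisy queries may be placed anywhere in $\mathbb R^d$.

If the directions are linearly independent, with smallest singular value at least $1/\kappa$, we obtain cumulative regret $\mathrm{poly}(d,\kappa,\log T)\sqrt{T\gamma_T}$ at every horizon $T$. Here $\gamma_T$ is the information gain of the *one-dimensional* kernel. No orthogonality, eigengap or identifiability is needed. For $m$ arbitrary directions, simple regret keeps its one-dimensional rate up to a factor $\mathrm{poly}(d,m,\log T)$, but cumulative regret does not. For Matérn kernels with $\nu>1/2$, the optimal exponent rises from $\frac{\nu+1}{2\nu+1}$ to $\frac{2\nu+1}{3\nu+1}$. This happens with only $d+1$ directions once $d$ is of order $\log T$. For the squared exponential kernel, the best exponent compatible with polynomial dependence on $d$ rises from $1/2$ to $2/3$. The results are statistical: the algorithms are not computationally efficient, and the polynomials have large degree.

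## 1 Introduction

Kernelized bandit algorithms choose noisy evaluations of an unknown function so as to approach its maximum (Srinivas et al. 2010). In high dimension they need structural assumptions. Additivity is a particularly effective one, because it makes the problem as easy as a one-dimensional problem, up to a polynomial factor (Kandasamy, Schneider, and Póczos 2015). However, the coordinates in which a system decouples are rarely those in which it is controlled. This leads to the projection pursuit model $f(x)=\sum_j g_j(w_j^\top x)$ of Friedman and Stuetzle (1981).

Mutný, Kirschner, and Krause (2020) treat orthogonal directions by experimental design. They estimate the Hessian at one point, diagonalize it, and run an additive algorithm in the recovered coordinates. Their simple regret guarantee requires separated Hessian eigenvalues. Their first stage takes $\Theta(T)$ queries, so it gives no sublinear bound on cumulative regret.

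We study the question behind that work: when does a model with unknown directions have the regret of an additive model with known directions? We show that well-conditioned linear independence suffices, and that in high dimension a single linear dependence raises the exponent.

Our algorithm does not recover the directions, which may be unidentifiable. It relies on a rigidity property. If two functions, each additive in its own basis, roughly agree on their near-optimal region, then their difference there is controlled by its values on polynomially many lines and arithmetic progressions. These sets are themselves near-optimal, so querying them is cheap.

**Summary of Contributions**

- For well-conditioned independent directions, we attain the one-dimensional cumulative regret $\sqrt{T\gamma_T}$ up to a polynomial factor, with no burn-in term (Theorem 3).
- For arbitrary directions, one non-adaptive design attains the one-dimensional simple regret $\sqrt{\gamma_T/T}$ up to a polynomial factor (Theorem 4).
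- For Matérn and squared exponential kernels, we show that the exponents in the following table cannot be improved by any bound that is polynomial in the dimension (Theorem 5).

| Exponent of $T$ in cumulative regret | Matérn, $\nu>1/2$ | Squared exponential |
|---|---|---|
| Well-conditioned independent directions | $(\nu+1)/(2\nu+1)$ | $1/2$ |
| $d+1$ or polynomially many arbitrary directions | $(2\nu+1)/(3\nu+1)$ | $2/3$ |

**Related Work** Li et al. (2016) use projected additive models in Bayesian optimization, without a guarantee for learning the projection. Methods that first identify the directions or their span impose non-degeneracy conditions on derivatives (Djolonga, Krause, and Cevher 2013; Fornasier, Vybíral, and Daubechies 2021). Liu (2025) learns overcomplete ridge sums with separated directions in polynomial time, also from queries in $\mathbb R^d$. That work does not address optimal rates or regret. Ridge bandits with a known link, and polynomial bandits, are studied by Rajaraman et al. (2023) and Huang et al. (2021). Recent index bandits with unknown links assume random contexts (Dey, Bhore, and Ghosh 2026; Dey et al. 2026). If queries are confined to the unit ball, even one ridge function of finite smoothness requires exponentially many of them (Mayer, Ullrich, and Vybíral 2015; Dong, Yang, and Ma 2021). This is why we work without constraints.

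Several of our tools are borrowed. The translation argument in Appendix A comes from inequalities for exponential sums and universal sampling (Borwein and Erdélyi 2000; Avron et al. 2019; Erdélyi, Musco, and Musco 2020). Estimators indexed by pairs of structures are due to Goldenshluger and Lepski (2009). We also use dissociated sets (Tao and Vu 2006), barycentric spanners (Awerbuch and Kleinberg 2004), the differencing method behind the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973), and a batch schedule like that of Li and Scarlett (2022).

**Problem Statement** In round $t$ the learner picks $x_t\in\mathbb R^d$ and observes $f^*(x_t)$ plus independent, centered, 1-subgaussian noise. The *gap* of a function $f$ is $F_f(x)=\max f-f(x)$. The cumulative regret is $\mathrm{Reg}_T=\sum_{t\le T}F_{f^*}(x_t)$, and the simple regret of an output $\hat x$ is $F_{f^*}(\hat x)$.

**Assumption 1 (Kernel).** *The known kernel is $k(t)=\int e^{i\omega t}s(\omega)\,d\omega$, where $s$ is an even probability density that is non-increasing on $[0,\infty)$. Moreover $1-k(t)\le L|t|$ for some $L\ge1$.*

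**Assumption 2 (Projection pursuit).** *The objective belongs to the class $\mathcal F_m$ of functions*
$$f(x)=\sum_{j=1}^m g_j(w_j^\top x),\qquad \|w_j\|=1,\qquad \sum_j\|g_j\|_k\le1,$$
*that attain their maximum over $\mathbb R^d$ in the unit ball. Here $\|\cdot\|_k$ is the RKHS norm on $\mathbb R$.*

Let $\mathcal I_\kappa\subset\mathcal F_d$ be the subclass in which the matrix $W$ with rows $w_j^\top$ satisfies $\|W^{-1}\|\le\kappa$. Orthogonal models have $\kappa=1$. Models with fewer than $d$ independent directions are included, by adding zero components along an orthonormal basis of the orthogonal complement. We regard each function as equipped with a representation.

Every $f\in\mathcal F_m$ satisfies
$$|f(x)|\le1,\qquad |f(x)-f(x')|\le\sqrt{2L\|x-x'\|}.\tag{1}$$
The one-dimensional information gain is
$$\gamma_T=\max_{t_1,\dots,t_T\in[0,1]}\log\det\big(I+[k(t_a-t_b)]_{a,b}\big).$$
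The letter $C$ denotes absolute constants unless stated otherwise.

## 2 A Multi-Stage Algorithm

The algorithm for $\mathcal I_\kappa$ maintains a set of candidate functions. Let $c$ be the absolute constant of Theorem 2 below, let $C_0$ be a sufficiently large absolute constant, and put
$$M=\lceil C_0\,d\kappa\log(LT)\rceil,\qquad R=M^c.$$

**Definition 1 (Accuracy).** *A nonempty set $\mathcal C\subset\mathcal I_\kappa$ is $(r,\eta)$-accurate if, for all $f,f'\in\mathcal C$,*
$$F_f(x)\le F_{f'}(x)+\eta\quad\text{whenever } \|x\|\le R^2r \text{ and } F_{f'}(x)\le R^4\eta .$$

Each stage improves the precision $\eta$ and gives up some of the radius $r$. We number the stages backwards. With $\varepsilon=\sqrt{\gamma_T/T}$, set
$$r_j=R^{2j},\qquad \eta_j=\varepsilon\,2^{2^j}R^{4j},\qquad n_j=\lceil R^{10}r_j\gamma_T/\eta_{j-1}^2\rceil .$$
Let $j_0$ be the least $j\ge 0$ with $\eta_j\ge2$. Then $j_0=O(\log\log T)$.

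**Algorithm 1** Projection pursuit elimination

1. Set $\mathcal C_{j_0}=\mathcal I_\kappa$.
2. For $j=j_0,\dots,1$:
   - Construct the designs of Theorem 2 for $(\mathcal C_j,r_j,\eta_j)$, with $\zeta=\eta_{j-1}/(2R)$.
   - On each design, run the test of Theorem 1 with $n=n_j$, $\rho=Rr_j$ and $\delta=1/(RT^2)$.
   - Let $\mathcal C_{j-1}$ consist of the members of $\mathcal C_j$ that pass all tests.
3. For the remaining rounds, play a unit-ball maximizer of any member of $\mathcal C_0$.

The algorithm stops after $T$ queries. If some $\mathcal C_j$ fails to be $(r_j,\eta_j)$-accurate, it plays the origin from then on.

## 3 Experimental Design for Unknown Directions

A design consists of a finite set $\mathcal X$ on which we want estimates and a finite set $\mathcal S\supset\mathcal X$ on which we may query.

**Definition 2 (Designs).** *In a line design, $\mathcal X=\mathcal S$ is a finite subset of a line. A progression design has, for some $b,p_1,\dots,p_q\in\mathbb R^d$,*
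$$\mathcal X=\Big\{b+\sum_s a_sp_s: a\in\{-1,0,1\}^q\Big\},\qquad \mathcal S=\Big\{b+\sum_s a_sp_s: a\in\{-q,\dots,q\}^q\Big\}.$$

A progression may have exponentially many points. Nevertheless, both kinds of design can be learned uniformly at the one-dimensional rate.

**Theorem 1 (Uniform estimation).** *Suppose Assumptions 1 and 2 hold. Let $(\mathcal X,\mathcal S)$ be a design in the ball of radius $\rho\ge1$ about the origin, let $n\ge2$, and let $\delta\in(0,1)$. There is a test on $\mathcal F_m$, based on $n$ non-adaptive queries in $\mathcal S$, with the following property. With probability at least $1-\delta$, the function $f^*$ passes, and every $f$ that passes satisfies*
$$\max_{\mathcal X}|f-f^*|\le C\,m^{3/2}d\,\log^2\!\Big(\frac{2L\rho n|\mathcal X|}{\delta}\Big)\sqrt{\frac{\rho\gamma_n}{n}} .$$

The proof is in Appendix A.

**Designs inside the near-optimal region** To keep the cumulative regret small, we must query points with a small gap. The near-optimal region can have exponentially many components, and a progression covering it will typically contain poor points. The next theorem, our main technical result, resolves this difficulty.

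**Theorem 2 (Rigidity).** *There are absolute constants $c$ and $M_0$ such that the following holds under Assumption 1, for every integer $M\ge\max(M_0,4d\kappa)$ and $R=M^c$. Let $\mathcal C\subset\mathcal I_\kappa$ be $(r,\eta)$-accurate with $r\ge1$, and let $0<\zeta\le\eta$ satisfy $2Lr\,2^{-M/2}\le\zeta^2$. Then there are at most $R$ designs, each with $\log|\mathcal X|\le R$, such that:*

*(i) Every point $x$ of every $\mathcal S$ satisfies $\|x\|\le Rr$, and $F_f(x)\le R^2\eta$ for all $f\in\mathcal C$.*

*(ii) If $f,f'\in\mathcal C$ differ by at most $\zeta$ on every $\mathcal X$, then they differ by at most $R\zeta$ on*
$$U=\{x:\|x\|\le r,\ F_h(x)\le\eta\text{ for some }h\in\mathcal C\}.$$

The proof is in Appendix B. Linear independence gives each candidate a family of coordinate projections. Where the projections of two candidates fail to commute, they produce translations that preserve the near-optimal region up to a controlled loss. We can therefore afford progressions along these translations. Modulo such translations, all candidates have the same axes. A finite-difference argument then shows that $f-f'$ is approximately a quartic polynomial in polynomially many binary variables, and such a polynomial is controlled by polynomially many of its values.

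## 4 Regret Analysis

**Theorem 3 (Independent directions).** *Under Assumption 1, for all $d,\kappa\ge1$, $T\ge3$ and $f^*\in\mathcal I_\kappa$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(d\kappa\log(LT)\big)^C\sqrt{T\gamma_T}.$$
*It uses $O(\log\log T)$ batches, and its queries have norm $M^{O(\log\log T)}$.*

*Proof.* We have $\gamma_T\ge\log2$ and $\log R^{2j_0+2}=O(\log^2M)$. Hence, for $C_0$ large, the value $\zeta=\eta_{j-1}/(2R)\ge\varepsilon/R$ meets the hypothesis of Theorem 2 at every stage.

A completed stage has $n_j\le T$. The logarithm in Theorem 1 is then at most $2R$, so its error bound is at most
$$4Cd^{5/2}R^2\sqrt{Rr_j\gamma_T/n_j}\le\zeta/2.$$
With probability at least $1-1/T$, all completed tests succeed. Failure contributes at most $2$ to the expected regret, so we work on the success event.

We claim that each $\mathcal C_j$ that is reached contains $f^*$ and is $(r_j,\eta_j)$-accurate. This holds for $j_0$, since gaps lie in $[0,2]$. Suppose it holds for $j$, and let $f,f'\in\mathcal C_{j-1}$. By Theorem 2, $|f-f'|\le\eta_{j-1}/2$ on $U$. The set $U$ contains a maximizer of each function, so $|F_f-F_{f'}|\le\eta_{j-1}$ on $U$. Since $R^2r_{j-1}=r_j$ and $R^4\eta_{j-1}\le\eta_j$, the claim follows for $j-1$.

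By Theorem 2(i), the regret of stage $j$, whether or not it is completed, is at most
$$R\,n_j\,R^2\eta_j\le 2R^{13}\gamma_T\frac{r_j\eta_j}{\eta_{j-1}^2}=2R^{21-2j}\frac{\gamma_T}{\varepsilon}.$$
Each round after the last stage costs at most $\eta_0=2\varepsilon$. The total is at most $4R^{19}\gamma_T/\varepsilon+2\varepsilon T$, which gives the bound. All queries have norm at most $Rr_{j_0}$. ∎

For arbitrary directions we use a single progression, supplied by the following standard fact.

**Lemma 1 (Generators).** *Let $A$ lie in the ball of radius $\rho$ about the origin of a $D$-dimensional Euclidean space, and let $0<\beta\le\rho$. There are $p_1,\dots,p_q\in A$, with $q\le CD\log(2D\rho/\beta)$, such that every point of $A$ is within $\beta$ of a $\{-1,0,1\}$-combination of them.*

*Proof.* Take a maximal list whose $2^q$ subset sums are pairwise more than $\beta$ apart. Comparing volumes gives $2^q\le(1+2q\rho/\beta)^D$, which bounds $q$. Appending any $a\in A$ creates two subset sums within $\beta$ of each other. Exactly one of them contains the new entry, and this gives the representation. ∎

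**Theorem 4 (Arbitrary directions).** *Under Assumptions 1 and 2, $n\ge3$ non-adaptive queries yield a point $\hat x$ with*
$$\mathbb E\,F_{f^*}(\hat x)\le C\big(dm\log(Ln)\big)^C\sqrt{\gamma_n/n}.$$
*Committing to $\hat x$, with the best choice of $n$, gives*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(dm\log(LT)\big)^C\min_{3\le n\le T}\big(n+T\sqrt{\gamma_n/n}\big).$$

*Proof.* Apply Lemma 1 to the unit ball with $\beta=1/(2Ln^2)$. The resulting progression design, with $b=0$, has radius at most $q^2$ and $|\mathcal X|\le3^q$. By (1), some point of $\mathcal X$ has gap at most $1/n$. Apply Theorem 1 with $\delta=1/n$, and maximize any passing function over $\mathcal X$. If none passes, output the origin. Each exploration round costs at most $2$. ∎

## 5 Lower Bounds

Let $\mathfrak R_T(\mathcal F)$ denote the minimax expected cumulative regret over $\mathcal F$, with standard Gaussian noise and unrestricted queries.

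**Theorem 5.** *Let $T$ be sufficiently large. For a fixed Matérn kernel with smoothness $\nu>1/2$:*

*(a) $\mathfrak R_T(\mathcal I_1)\gtrsim T^{(\nu+1)/(2\nu+1)}$.*

*(b) If $d\ge128\log(8T)$, then $\mathfrak R_T(\mathcal F_{d+1})\gtrsim T^{(2\nu+1)/(3\nu+1)}/(\log T)^{1+\nu}$.*

*(c) For fixed $d\ge\max(7,2\nu+3)$, we have $\mathfrak R_T(\mathcal F_{d^2})\gtrsim T^{(2\nu+1)/(3\nu+1)}$.*

*For $k(t)=e^{-t^2/2}$:*

*(d) $\mathfrak R_T(\mathcal I_1)\gtrsim\sqrt T$.*

*(e) For fixed $\delta\in(0,1/6)$, if $d\ge T^\delta$, then $\mathfrak R_T(\mathcal F_{d+1})\gtrsim T^{2/3-\delta}$.*

*The constants and the threshold for $T$ depend only on the fixed quantities.*

The proof is in Appendix C. Parts (a) and (d) are the familiar one-dimensional bounds (Scarlett, Bogunovic, and Cevher 2017), included for completeness. In the other parts, known components create a near-optimal region with many extreme points, and one hidden component raises a small part of it. The hidden component can be detected efficiently only from outside the region, where every query is costly. In (b) and (e), the first $d$ directions are the known coordinate axes.

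## 6 Examples and Limitations

**Kernel Examples** The Matérn and squared exponential kernels satisfy Assumption 1. For the former, $\gamma_T=\tilde O(T^{1/(2\nu+1)})$ when $\nu>1/2$ (Vakili, Khezeli, and Picheny 2021). For the latter, $\gamma_T=O(\log^2T)$ (Srinivas et al. 2010). Theorem 3 gives the first row of the table. Theorem 4 gives the second row, with $n\asymp T^{(2\nu+1)/(3\nu+1)}$ and $n\asymp T^{2/3}$ respectively.

**Bounded Domains** Unlike Mutný, Kirschner, and Krause (2020), we allow queries far outside the region containing the maximizer. Without a non-degeneracy condition, some such freedom is necessary. For Matérn kernels and queries in the unit ball, the regret on $\mathcal I_1$ can be linear until $T=e^{\Omega(d)}$, as noted in Appendix C. We do not claim that our query radius is the smallest possible.

**Computation** The algorithms search exponentially large nets of directions. We have not optimized the degrees of the polynomials, and we do not know the optimal dependence on $\kappa$.

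## 7 Conclusion

In unconstrained optimization, an unknown well-conditioned linear change of variables costs an additive model only a factor polynomial in the dimension, the conditioning and $\log T$. For Matérn and squared exponential kernels in high dimension, one additional direction raises the cumulative regret exponent to that of explore-then-commit. Whether the bound for independent directions can be attained in polynomial time remains open.

## References

Avron, H.; Kapralov, M.; Musco, C.; Musco, C.; Velingker, A.; and Zandieh, A. 2019. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*.

Awerbuch, B., and Kleinberg, R. 2004. Adaptive routing with end-to-end feedback. *STOC*.

Borwein, P., and Erdélyi, T. 2000. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.

Bull, A. 2011. Convergence rates of efficient global optimization algorithms. *JMLR* 12.

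Dey, D.; Bhore, S.; and Ghosh, A. 2026. Optimal regret for single index bandits. arXiv:2605.09454.

Dey, D.; Danait, V.; Bhore, S.; and Ghosh, A. 2026. Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.

Djolonga, J.; Krause, A.; and Cevher, V. 2013. High-dimensional Gaussian process bandits. *NeurIPS*.

Dong, K.; Yang, J.; and Ma, T. 2021. Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*.

Erdélyi, T.; Musco, C.; and Musco, C. 2020. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*.

Fornasier, M.; Vybíral, J.; and Daubechies, I. 2021. Robust and resource-efficient identification of shallow neural networks by fewest samples. *Inf. Inference* 10.

Friedman, J., and Stuetzle, W. 1981. Projection pursuit regression. *J. Am. Stat. Assoc.* 76.

Goldenshluger, A., and Lepski, O. 2009. Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Relat. Fields* 143.

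Huang, B.; Huang, K.; Kakade, S.; Lee, J.; Lei, Q.; Wang, R.; and Yang, J. 2021. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.

Kagan, A.; Linnik, Y.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

Kandasamy, K.; Schneider, J.; and Póczos, B. 2015. High dimensional Bayesian optimisation and bandits via additive models. *ICML*.

Li, C.-L.; Kandasamy, K.; Póczos, B.; and Schneider, J. 2016. High dimensional Bayesian optimization via restricted projection pursuit models. *AISTATS*.

Li, Z., and Scarlett, J. 2022. Gaussian process bandit optimization with few batches. *AISTATS*.

Liu, A. 2025. Provably extracting the features from a general superposition. arXiv:2512.15987.

Mayer, S.; Ullrich, T.; and Vybíral, J. 2015. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* 42.

Mutný, M.; Kirschner, J.; and Krause, A. 2020. Experimental design for optimization of orthogonal projection pursuit models. *AAAI*.

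Rajaraman, N.; Han, Y.; Jiao, J.; and Ramchandran, K. 2023. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting. *ICML*.

Tao, T., and Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.

Vakili, S.; Khezeli, K.; and Picheny, V. 2021. On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

## Appendix A: Proof of Theorem 1

For unit vectors $w_1,\dots,w_{2m}$, consider the stationary kernel
$$K(x,x')=\frac1{2m}\sum_j k\big(w_j^\top(x-x')\big).$$
We first construct a distribution $\mu$ on $\mathcal S$, independent of the directions, such that for every such $K$, every $h\in\mathcal H_K$ and every $x\in\mathcal X$,
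$$h(x)^2\le\Gamma\big(\|h\|_{L^2(\mu)}^2+\|h\|_K^2/n\big),\qquad \Gamma=Cm\rho\gamma_n\log^2(2L\rho n).\tag{2}$$

For a feature map with $\|\Phi\|\le1$, let
$$\sigma_t^2(x)=\Big\langle\Phi(x),\Big(I+\sum_{s\le t}\Phi(x_s)\otimes\Phi(x_s)\Big)^{-1}\Phi(x)\Big\rangle .$$
The matrix determinant lemma gives the usual bound $\sum_{t\le n}\sigma_{t-1}^2(x_t)\le2\log\det(I+\text{Gram matrix})$. This log-determinant is subadditive over sums of kernels and over partitions of the points. By stationarity, the information gain of $k$ on an interval of length $2\rho$ is therefore at most $3\rho\gamma_n$. That of $K$ on a set of diameter $2\rho$ is at most $6m\rho\gamma_n$.

**Progressions.** Let $Z=\sum_sa_sp_s$ with $a$ uniform on $\{1,\dots,q\}^q$, and let $Z'$ be an independent copy. With $\Phi$ the feature map of $K$, set
$$\Sigma=\mathbb E\,\Phi(Z)\otimes\Phi(Z),\qquad \tau(z)=\langle\Phi(z),(\Sigma+I/n)^{-1}\Phi(z)\rangle.$$
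Take the $x_t$ to be independent copies of $Z$. Convexity of the operator inverse gives $\tau(z)\le\sum_{t\le n}\mathbb E\,\sigma_{t-1}^2(z)$. Hence $\mathbb E\,\tau(Z)\le12m\rho\gamma_n$.

The translate $z\mapsto h(x+z-z')$ has norm $\|h\|_K$ and takes the value $h(x)$ at $z'$. By Cauchy–Schwarz in $\mathcal H_K$,
$$|h(x)|\le\sqrt{\tau(z')}\,\big(\mathbb E\,h(x+Z-z')^2+\|h\|_K^2/n\big)^{1/2}.$$
Averaging over $z'=Z'$ and applying Cauchy–Schwarz again gives
$$h(x)^2\le12m\rho\gamma_n\big(\mathbb E\,h(x+Z-Z')^2+\|h\|_K^2/n\big).$$

Let $\mu$ draw the coefficients of a point of $\mathcal S$ independently, with probabilities $(q+1-|a|)/(q+1)^2$ for $|a|\le q$. For $x\in\mathcal X$, the coefficients of $x+Z-Z'$ are independent. Each equals $a$ with probability at most $(q+1-|a|)_+/q^2$. The law of $x+Z-Z'$ is thus at most $(1+1/q)^{2q}\mu\le e^2\mu$, which proves (2).

**Lines.** Parametrize the line by arc length $t$, measured from a point of $\mathcal X$. The restriction of $h$ has the form $\sum_jh_j(\alpha_jt)$, with $0\le\alpha_j\le1$ and $\sum_j\|h_j\|_k\le\|h\|_K$. Put $N=\lceil\log_2(4L\rho n^2)\rceil$. Replacing each $\alpha_j$ by $\max(\alpha_j,2^{-N})$ gives a function $\tilde h$ within $\|h\|_K/n$ of $h$ on $\mathcal X$.

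Monotonicity of the spectral density and a change of variables give $\|g(\alpha\,\cdot)\|_k^2\le\|g\|_k^2/\alpha$ for $0<\alpha\le1$, as in Bull (2011). Match each slope with the nearest dyadic number above it. This shows that $\tilde h$ has squared norm at most $2(N+1)\|h\|_K^2$ for the known kernel
$$\tilde k(t)=\frac1{N+1}\sum_{i=0}^Nk(2^{-i}t).$$
The information gain of $\tilde k$ on $\mathcal X$ is at most $3(N+1)\rho\gamma_n$.

Choose $x_1,\dots,x_n\in\mathcal X$ greedily, each maximizing $\sigma_{t-1}$ for $\tilde k$, and let $\mu$ be their empirical distribution. Then $n\sigma_n^2(x)\le6(N+1)\rho\gamma_n$ on $\mathcal X$. Also
$$\tilde h(x)^2\le n\sigma_n^2(x)\big(\|\tilde h\|_{L^2(\mu)}^2+\|\tilde h\|_{\tilde k}^2/n\big).$$
Passing back to $h$ proves (2).

**The test.** Let $\mathcal N$ consist of the $m$-tuples from a $1/(2L\rho n^2)$-net of the unit sphere, so that $\log|\mathcal N|\le Cmd\log(2L\rho n)$. Rounding the directions of $f\in\mathcal F_m$ to a tuple $W_f\in\mathcal N$ changes $f$ by at most $1/n$ on $\mathcal S$.

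Fix $x\in\mathcal X$ and an unordered pair $W,W'\in\mathcal N$, possibly equal. Let $K$ be the kernel of their $2m$ directions. By (2) and the Riesz representation theorem, there is $u\in\mathcal H_K$ with
$$h(x)=\langle h,u\rangle_{L^2(\mu)}+\langle h,u\rangle_K/n\quad(h\in\mathcal H_K),\qquad \|u\|_{L^2(\mu)}^2+\|u\|_K^2/n\le\Gamma.$$
Query independent points $X_1,\dots,X_n\sim\mu$, observe $Y_1,\dots,Y_n$, and set
$$\hat f_{W,W'}(x)=\frac1n\sum_tu(X_t)Y_t .$$

Suppose $W=W_{f^*}$. The rounded version of $f^*$ has $K$-norm at most $\sqrt{2m}$, so the bias is at most $C\sqrt{m\Gamma/n}$. We have $\mathbb E\,u(X_t)^2\le\Gamma$ and $\|u\|_\infty\le\sqrt{n\Gamma}$. Therefore
$$\mathbb E|u(X_t)Y_t|^p\le C^pp!\,\Gamma(n\Gamma)^{(p-2)/2}\qquad(p\ge2).$$
Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, for all $W'$ and $x$,
$$|\hat f_{W_{f^*},W'}(x)-f^*(x)|\le\omega:=C\Big(\sqrt m+\log\frac{2|\mathcal N||\mathcal X|}\delta\Big)\sqrt{\Gamma/n}.$$

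Declare that $f$ passes if $|\hat f_{W_f,W'}(x)-f(x)|\le\omega$ for all $W'\in\mathcal N$ and $x\in\mathcal X$. On the event above, $f^*$ passes. If $f$ also passes, then both functions are within $\omega$ of $\hat f_{W_f,W_{f^*}}$. Hence $|f-f^*|\le2\omega$ on $\mathcal X$, which is the stated bound. ∎

## Appendix B: Proof of Theorem 2

### B.1 Normalization and free vectors

Fix a reference $f_0\in\mathcal C$ and a maximizer $x_0$ of $f_0$ in the unit ball. Substitute $x_0+rx$ for $x$, and divide all function values and $\zeta$ by $\eta$. Write $F=F_{f_0}$. Then $F(0)=0$, and the accuracy inequality holds with $\eta=1$ for $\|x\|\le R^2-1$. Every point of $U$ satisfies $\|x\|\le2$ and $F(x)\le2$.

Call a vector *tiny* if its norm is at most $2^{-M/2}$. By (1), each candidate changes by at most $\zeta\le1$ along a tiny vector.

The *axes* of a candidate with matrix $W$ are the rank-one projections $W^{-1}e_je_j^\top W$. A *candidate projection* $P$ is a sum of distinct axes of one candidate. It has norm at most $\kappa\sqrt d\le M$, and $\bar P=I-P$ is also a candidate projection. The axes $E_1,\dots,E_d$ of $f_0$ satisfy $F(x)=\sum_iF(E_ix)$.

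The *$P$-swap* replaces a pair $(x,y)$ by
$$(x',y')=(Px+\bar Py,\ Py+\bar Px).$$
It preserves the sum of the two gaps of the candidate to which $P$ belongs. Gaps are nonnegative, so four applications of accuracy give
$$F(x')+F(y')\le F(x)+F(y)+4,\tag{3}$$
provided all four points have norm at most $R^2-1$ and $F(x)+F(y)\le R^4-2$. Taking $y=0$ gives $F(Px)\le F(x)+4$.

For integers $0\le l\le c$, define
$$N_l=\{x:\|x\|\le M^l,\ \sqrt{F(x)}\le M^l\},$$
$$V_l=\{v:\|v\|\le M^l,\ \sqrt{F(x\pm v)}\le\sqrt{F(x)}+M^l\text{ for all }x\in N_{c-l}\}.$$
For $l\le c/4$ these sets have the following properties.

1. We have $V_l=-V_l\subset N_l\cap V_{l+1}$ and $N_l+V_l\subset N_{l+1}$. Tiny vectors lie in $V_0$.
2. A sum of at most $M$ elements of $V_l$ lies in $V_{l+1}$. Indeed, adding them one at a time to a point of $N_{c-l-1}$ never leaves $N_{c-l}$.
3. Candidate projections map $N_l$ into $N_{l+1}$, by (3).
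4. Each $E=E_i$ maps $V_l$ into $V_{l+1}$. Indeed, for $x\in N_{c-l-1}$ we have $Ex\in N_{c-l}$, and
$$F(x\pm Ev)\le F(\bar Ex)+F(Ex\pm v)\le F(\bar Ex)+\big(\sqrt{F(Ex)}+M^l\big)^2\le\big(\sqrt{F(x)}+M^l\big)^2.$$

In this appendix, $O(1)$ denotes an absolute constant that does not depend on $c$. The argument raises levels by such constants a bounded number of times. At the end we take $c$ larger than four times every level and exponent that occurs, and then take $M_0$ large.

A vector is *near* if it lies in $N_{O(1)}$, and *free* if it lies in $V_{O(1)}$. A sum of $M^{O(1)}$ free vectors is free, and a near vector plus a free vector is near.

For a linear map $A$, write $A\equiv0$ if there is $s=O(1)$ such that $AN_l\subset V_{l+s}$ whenever $l+s\le c/4$. Write $A\equiv B$ if $A-B\equiv0$. The property $A\equiv0$ is preserved by signed sums of $M^{O(1)}$ maps, and by right multiplication by a candidate projection.

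### B.2 Comparing the axes of different candidates

**Lemma 2.** *For any candidate projections $P$ and $Q$, we have $QP\bar Q\equiv0$.*

*Proof.* Let $y\in N_l$, $v=QP\bar Qy$ and $a=M^{l+3}$, so that $\|v\|\le a$. Suppose that $\|x\|\le2R$ and $F(x)<R^4/3$. Starting from the four points $x,x,y,0$, perform five swaps.

- $Q$-swaps of $(x,y)$ and $(x,0)$ give $Qx+\bar Qy$, $\ Qy+\bar Qx$, $\ Qx$ and $\bar Qx$.
- A $P$-swap of the first and third of these gives $Qx+P\bar Qy$ and $Qx+\bar P\bar Qy$.
- $Q$-swaps of these two points with the two remaining points give, among their outputs, $x+v$ and $x-v$.

All points involved have norm at most $CM^3R$, and the total gap stays below $R^4-2$. By (3) and nonnegativity of $F$,
$$F(x+v)+F(x-v)\le2F(x)+F(y)+20 .$$
Thus $G=\min(F,R^4/3)$ satisfies
$$G(x+v)+G(x-v)\le2G(x)+a^2\qquad(\|x\|\le2R),$$
since the inequality is trivial where $G(x)=R^4/3$.

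Now let $x\in N_{c-l}$, $D=G(x+v)-G(x)$ and $n=\lfloor\sqrt{F(x)}/a\rfloor+1$. Apply the last inequality at $x,x-v,\dots,x-(n-1)v$, all of which have norm at most $2R$. Summing twice gives
$$0\le G(x-nv)\le F(x)-nD+a^2n(n+1)/2.$$
Hence $D\le\frac32a\sqrt{F(x)}+a^2$, and so $G(x+v)\le(\sqrt{F(x)}+a)^2<R^4/3$. The truncation is therefore inactive at $x+v$. The same argument applies to $-v$, and so $v\in V_{l+3}$. ∎

Call two axes $P,Q$ *aligned* if $|\operatorname{tr}(PQ)-1|\le\frac12$. In that case
$$J_{P,Q}=PQ/\operatorname{tr}(PQ)$$
is the projection onto $\operatorname{ran}P$ along $\ker Q$.

**Lemma 3.** *Let $P,Q$ be axes of any two candidates, and let $\xi=\operatorname{tr}(PQ)$.*

*(a) If they are aligned, then $P\equiv J_{P,Q}\equiv Q$.*

*(b) If they are not aligned and $|\xi|\ge1/d$, then $P\equiv0$.*

*Proof.* Since both projections have rank one, $PQP=\xi P$ and $Q\bar PQ=(1-\xi)Q$.

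(a) Expanding $1/\xi=\sum_{n\ge0}(1-\xi)^n$ gives
$$J_{P,Q}-P=\frac{PQ\bar P}\xi=\sum_{n\ge0}PQ\bar P\,(Q\bar P)^n,\qquad J_{P,Q}-Q=\frac{\bar QPQ}\xi=\sum_{n\ge0}\bar QPQ\,(\bar PQ)^n.$$
Let $x\in N_l$. For $n\ge1$, the vector $(Q\bar P)^nx=(1-\xi)^{n-1}Q\bar Px$ has norm at most $M^{l+2}$. By (3), its gap is at most $F(x)+8n$. It therefore lies in $N_{l+2}$ for $n<M$. The same holds for $(\bar PQ)^nx$.

By Lemma 2, the first $M$ terms of either series send $x$ into $V_{l+5}$. The remainder applied to $x$ has norm at most $2^{1-M}M^{l+3}$ and is tiny. This proves (a).

(b) Let $x\in N_l$ and $t=Px$. On $\operatorname{ran}P$, the maps $PQ$ and $P\bar Q$ are multiplication by $\xi$ and $1-\xi$. By (3), each raises $F$ by at most $8$. Moreover, for $u\in\operatorname{ran}P\cap N_{l+2}$, Lemma 2 gives
$$\xi(1-\xi)u=PQ\bar P(Qu)\in V_{l+6}.\tag{4}$$
The hypotheses imply $|\xi(1-\xi)|\ge1/(2d)$.

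First suppose that $1/d\le\xi<1/2$. Then $\xi^nt\in N_{l+2}$ for $n\le M$. A greedy expansion gives
$$\frac1{\xi(1-\xi)}=\sum_{n=0}^Ma_n\xi^n+\vartheta,$$
with integers $0\le a_n\le2d$ and $0\le\vartheta\le2^{-M}$. Multiply by $\xi(1-\xi)t$. By (4), this expresses $t$ as a sum of at most $M^2$ elements of $V_{l+6}$ and a tiny vector. Hence $t\in V_{l+9}$.

Otherwise, $\lambda=\max(\xi,1-\xi)\ge1+1/d$. Put $u=t/(\xi(1-\xi))$. The vector $\lambda^{-dM}u$ is tiny, so its gap is at most $1$. Multiply it by $\lambda$ a total of $dM$ times. The iterates have norm at most $\|u\|\le M^{l+2}$, so (3) applies throughout and gives $F(u)\le1+8dM$. Hence $u\in N_{l+2}$, and (4) gives $t\in V_{l+6}$. ∎

**Lemma 4.** *Let $f,f'\in\mathcal C$. There are a set $\mathcal M\subset\{1,\dots,d\}$, distinct axes $(P_i)_{i\in\mathcal M}$ of $f$, and distinct axes $(Q_i)_{i\in\mathcal M}$ of $f'$, such that $E_i,P_i,Q_i$ are pairwise aligned for each $i\in\mathcal M$, and*
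$$P_0:=I-\sum_{i\in\mathcal M}P_i\equiv0,\qquad Q_0:=I-\sum_{i\in\mathcal M}Q_i\equiv0.$$

*Proof.* We use two observations. First, the traces of a given axis against the $d$ axes of any candidate sum to one. By Lemma 3(b), the given axis is either $\equiv0$ or aligned with an axis of that candidate. Second, if different axes $A,A'$ of one candidate satisfy $A\equiv A'$, then $A=(A-A')A\equiv0$.

Put $i$ in $\mathcal M$ if there are axes $P$ of $f$ and $Q$ of $f'$ such that $E_i,P,Q$ are pairwise aligned, and neither $P$ nor $Q$ is aligned with another $E_{i'}$. Choose such axes as $P_i,Q_i$. Distinctness is then automatic.

Let $i\notin\mathcal M$. We show that $E_i\equiv0$. By the first observation, we may assume that $E_i$ is aligned with an axis $P$ of $f$ and an axis $Q$ of $f'$. Since $P\equiv E_i$, we may likewise assume that $P$ is aligned with an axis $Q'$ of $f'$.

- If $Q'\ne Q$, then $Q'\equiv P\equiv E_i\equiv Q$. The second observation gives $E_i\equiv Q\equiv0$.
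- If $Q'=Q$, then $P$ or $Q$ is aligned with another $E_{i'}$, because $i\notin\mathcal M$. Then $E_{i'}\equiv E_i$, and again $E_i\equiv0$.

Finally, $P_0\equiv\sum_{i\notin\mathcal M}E_i\equiv0$, and likewise for $Q_0$. ∎

### B.3 The designs

The construction uses only the reference function. Apply Lemma 1 to $N_2\cap\operatorname{ran}E_i$ with $\beta=2^{-M}$, and let $Y_i$ consist of the resulting generators and their negatives. Enumerate $Y=\bigcup_iY_i$ as $y_1,\dots,y_n$, where $n\le M^3$. Define
$$x(z)=\sum_sz_sy_s,\qquad Z=\{z\in\{0,1\}^n:x(z)\in N_2\}.$$
Every point of $U\subset N_1$ differs by a tiny vector from some $x(z)$ with $z\in Z$.

For $z\in Z$, form the vector of all multilinear monomials in $z$ of degree at most four. Among these vectors, choose a maximum-volume basis of their span, indexed by $Z_0\subset Z$. Then $|Z_0|\le(n+1)^4$. By Cramer's rule, every polynomial $p$ of degree at most four satisfies
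$$\max_Z|p|\le|Z_0|\max_{Z_0}|p|.\tag{5}$$

Let $B\subset N_3$ consist of the points $x(z)$ with $z\in Z_0$, the origin, the generators, and all sums of two generators from different sets $Y_i$. For a sufficiently large $l=O(1)$, consider

- the *cosets* $b+V_l$, for $b\in B$;
- the *line pieces* $y+(N_l\cap\operatorname{ran}E_i)$, for each $i$ and each $y\in\{0\}\cup(Y\setminus Y_i)$.

We choose $l\ge3$ to exceed every level arising in B.4. Those levels depend only on the level of $Y$, and not on $l$.

For each line piece, take a $2^{-M}$-net as a line design. For each coset, take the progression design with base $b$ whose generators come from Lemma 1, applied to $V_l$ with $\beta=2^{-M}$. There are $q\le M^3$ such generators, so
$$\mathcal S\subset b+V_{l+6}\subset N_{l+7}.$$
There are $M^{O(1)}$ designs. Each lies in $N_{l+7}$ and has $\log|\mathcal X|\le M^{O(1)}$. Accuracy now gives part (i) of the theorem.

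### B.4 Approximation by a quartic polynomial

Let $f,f'$ be as in part (ii), and put $g=f-f'$. Then $|g|\le3\zeta$ on all cosets and line pieces. Write $\approx$ for equality up to $M^{O(1)}\zeta$, and let $\Delta_u\psi(x)=\psi(x+u)-\psi(x)$.

A function has *type* $(A,A')$ if it can be written as $a(Ax)-a'(A'x)$. Finite differences preserve the type. Such a function is annihilated by $\Delta_u\Delta_{u'}$ whenever $Au=0$ and $A'u'=0$. With the projections of Lemma 4,
$$g=\psi_0+\sum_{i\in\mathcal M}\psi_i,$$
where each $\psi_i$, including $\psi_0$, has type $(P_i,Q_i)$. For $i\in\mathcal M$, the function $\chi_i=g-\psi_i$ has type $(\bar P_i,\bar Q_i)$.

If $\psi$ has type $(A,A')$ and $Au=0$, then $\Delta_u\psi(x)$ depends only on $A'x$. For $u_1,\dots,u_N\in\ker A$, telescoping therefore gives the exact identity
$$\psi\Big(x+\sum_su_s\Big)=\psi(x)+\sum_s\Delta_{u_s}\psi(t_s)\quad\text{whenever}\quad A't_s=A'\Big(x+\sum_{s'<s}u_{s'}\Big).\tag{6}$$

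Call a vector *$i$-generated* if it is a free vector plus a sum of $M^{O(1)}$ elements of $Y_i$, with repetitions allowed.

**Lemma 5.** *Let $i\in\mathcal M$ and $y\in\{0\}\cup(Y\setminus Y_i)$, and let $w_0,\dots,w_n$ be $i$-generated. Then the function*
$$z\mapsto\chi_i\Big(y+w_0+\sum_sz_sw_s\Big)$$
*is $\approx$ a polynomial of degree at most three on $\{0,1\}^n$.*

*Proof.* Drop the index $i$ from $E,P,Q,\chi$ and $\psi$.

*Step 1.* Let $u\in\ker P$ and $u'\in\ker Q$ be free, and set $\theta=\Delta_u\Delta_{u'}\chi$. We claim that $\theta(y+w)\approx0$ for every $i$-generated $w$.

Since $\Delta_u\Delta_{u'}\psi=0$, we have $\theta=\Delta_u\Delta_{u'}g$. The bound on the cosets gives
$$\theta(y+y'+v)\approx0\qquad(y'\in Y_i\cup\{0\},\ v\text{ free}).\tag{7}$$
As $P\equiv E$, we can write $w=v+\sum_sPy'_s$, with $v$ free and $M^{O(1)}$ vectors $y_s'\in Y_i$. The function $\theta$ has type $(\bar P,\bar Q)$. Apply (6) with $x=y+v$, $u_s=Py_s'$ and
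$$t_s=y+v+\sum_{s'<s}\bar QPy'_{s'}.$$
Since $\bar QP=(P-Q)P\equiv0$, both $t_s-y$ and $t_s+u_s-y-y_s'$ are free. Every term on the right of (6) is therefore covered by (7). This proves the claim.

*Step 2.* We show that $\Delta_{a_1}\Delta_{a_2}\Delta_{a_3}\Delta_{a_4}\chi(y+w)\approx0$ for $i$-generated $a_1,\dots,a_4,w$.

Each of the four projections $J=P,\ Q,\ J_{P,Q},\ J_{Q,P}$ satisfies $J\equiv E$. If $a$ is $i$-generated, then $(I-J)a$ is free. For a generator $y'\in Y_i$, this follows from $(I-J)y'=(E-J)y'$. For a free $v$, it follows from $(I-J)v=v-Ev+(E-J)v$ and property 4. Consequently $Ja$ is $i$-generated.

Assign these four projections to $a_1,\dots,a_4$, one each. Split every difference as
$$\Delta_a\chi(x)=\Delta_{Ja}\chi(x)+\Delta_{(I-J)a}\chi(x+Ja).$$
Each of the sixteen resulting terms selects one subspace from each of the four pairs in
$$\{\operatorname{ran}P,\operatorname{ran}Q\}\times\{\ker P,\ker Q\}.$$
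If a selection omits one of the two ranges, it must contain both kernels. A term containing both ranges vanishes, because $\chi$ has type $(\bar P,\bar Q)$. A term containing both kernels is a signed sum of four values covered by Step 1.

*Step 3.* Any function $H$ on $\{0,1\}^n$ satisfies
$$H(z)=H(0)+\sum_sz_s(\Delta_{e_s}H)(z_1,\dots,z_{s-1},0,\dots,0).$$
Applying this identity four times writes $H$ as a cubic polynomial plus a remainder of at most $n^4$ fourth differences, with coefficients in $\{0,1\}$. For the function in the lemma, Step 2 bounds each of these differences. ∎

**The components $\psi_i$ with $i\in\mathcal M$.** Put $J=J_{E_i,P_i}$ and $J'=J_{E_i,Q_i}$. Both have range $\operatorname{ran}E_i$, and both are $\equiv E_i$. The vectors $u_s=y_s-Jy_s$ lie in $\ker P_i$ and vanish when $y_s\in Y_i$. Define
$$t_s(z)=Jx(z)+\sum_{s'<s}z_{s'}(J'-J)y_{s'}.$$
We have $x(z)=Jx(z)+\sum_sz_su_s$, as well as $J'u_s=(J'-J)y_s$ and $Q_iJ'=Q_i$. Identity (6) therefore gives
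$$\psi_i(x(z))=\psi_i(t_1(z))+\sum_{s:\,y_s\notin Y_i}z_s\big[\psi_i(y_s+t_s(z)-Jy_s)-\psi_i(t_s(z))\big].$$

The map $t_s(z)-E_ix(z)$ is linear in $z$ with free coefficient vectors. Also, $Jy_s=(J-E_i)y_s$ is free when $y_s\notin Y_i$. For $z\in Z$, the vectors $t_s(z)$ and $t_s(z)-Jy_s$ are thus near points of $\operatorname{ran}E_i$. So all arguments on the right lie on line pieces, where $\psi_i\approx-\chi_i$.

As functions of $z$, these arguments have the form required by Lemma 5. Each value is thus $\approx$ a cubic polynomial. Hence $\psi_i(x(z))$ is $\approx$ a polynomial of degree at most four on $Z$.

**The component $\psi_0$.** Now put $u_s=y_s-P_0y_s\in\ker P_0$ and
$$v_s(z)=P_0x(z)+\sum_{s'<s}z_{s'}Q_0u_{s'}.$$
Since $P_0\equiv0$ and $Q_0\bar P_0\equiv0$, this map is linear in $z$ with free coefficient vectors. Identity (6) gives
$$\psi_0(x(z))=\psi_0(v_1(z))+\sum_sz_s\big[\psi_0(y_s+v_s(z)-P_0y_s)-\psi_0(v_s(z))\big].$$
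All arguments on the right lie in cosets, where
$$\psi_0=g-\sum_{i\in\mathcal M}(g-\chi_i)\approx\sum_{i\in\mathcal M}\chi_i.$$
Lemma 5 applies to these arguments for every $i\in\mathcal M$. When $y_s\in Y_i$, we absorb $y_s$ into $w_0$ and take $y=0$. Hence $\psi_0(x(z))$ is also $\approx$ a polynomial of degree at most four.

**End of the proof.** Summing the components gives $g(x(z))\approx p(z)$ on $Z$, with $\deg p\le4$. For $z\in Z_0$ we have $x(z)\in B$, so $p(z)\approx0$. By (5), $p\approx0$ on $Z$, and hence $g(x(z))\approx0$ on $Z$. Every point of $U$ differs from such an $x(z)$ by a tiny vector. Therefore $|g|\le M^{O(1)}\zeta\le R\zeta$ on $U$. ∎

## Appendix C: Proof of Theorem 5

**Lemma 6.** *Suppose that $\mathcal F$ contains $f_0$ and all functions $f_\theta=f_0+\epsilon b_\theta$, where $\theta$ is random and $|b_\theta|\le1$. Suppose that, for some $\alpha\in(0,1]$ and $\lambda>0$,*
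$$\max f_\theta\ge\max f_0+\alpha\epsilon,\qquad \mathbb E_\theta\,b_\theta(x)^2\le\lambda\big(F_{f_0}(x)+\epsilon\big)\ \text{ for all }x.$$
*If $\lambda\epsilon^3T\le1/8$ and $\lambda\epsilon\le\alpha^2/32$, then $\mathfrak R_T(\mathcal F)\ge\alpha\epsilon T/4$.*

*Proof.* We may assume that the expected regret under $f_0$ is at most $\epsilon T$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the history. The chain rule gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac{\epsilon^2}2\,\mathbb E_0\sum_t\mathbb E_\theta\,b_\theta(x_t)^2\le\lambda\epsilon^3T\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Call $x$ *good* for $\theta$ if $F_{f_\theta}(x)<\alpha\epsilon/2$. This forces $b_\theta(x)>\alpha/2$ and $F_{f_0}(x)<\epsilon$. By Markov's inequality, a fixed $x$ is good with probability at most $8\lambda\epsilon/\alpha^2\le1/4$. Averaged over $\theta$, the expected fraction of good rounds is thus at most $1/4$ under $\mathbb P_0$, and at most $1/2$ under $\mathbb P_\theta$. Every other round costs at least $\alpha\epsilon/2$. ∎

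In the rest of this appendix, constants may depend on the quantities fixed in Theorem 5.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. The Matérn RKHS is the Sobolev space $H^{\nu+1/2}(\mathbb R)$, so $\|\beta(\cdot/h)\|_k\lesssim h^{-\nu}$ for $h\le1$. In (a)–(c) we take $\epsilon=c_1h^\nu$, with $c_1$ small enough that the perturbation has norm at most $1/2$. In these cases $b_\theta=1$ at a maximizer of $f_0$ in the unit ball. That point also maximizes $f_\theta$, and $\alpha=1$.

**(a) and (d).** Take $f_0=0$ and $b_s(x)=\beta((x_1-s)/h)$, with $s$ uniform on $[0,1]$. Then $\lambda=2h/\epsilon$ is admissible. Taking $h$ to be a small multiple of $T^{-1/(2\nu+1)}$ proves (a).

For (d), replace $\beta(t)$ by $\sin(t)/t$, whose dilates are band-limited and lie in the RKHS. Now $\mathbb E\,b_s(x)^2\le\pi h$. Take $h=1/128$, $\lambda=\pi h/\epsilon$ and $\epsilon=T^{-1/2}$.

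**(b).** By ignoring extra coordinates, we may take $d=\lceil128\log(8T)\rceil$. Let
$$f_0(x)=\Delta\sum_i\beta(\sqrt d\,x_i),$$
where $\Delta\asymp d^{-1-\nu/2}$ is chosen so that the component norms sum to at most $1/2$. This function is maximal on the cube $\|x\|_\infty\le1/(2\sqrt d)$. Its gap is at least $\Delta$ outside the unit ball.

Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$ and, independently, $s$ uniformly from $[\frac14,\frac12]$. Put
$$b_{w,s}(x)=\beta\big((w^\top x-s)/h\big),\qquad h\le1/8.$$
This equals one at $sw$, which maximizes $f_0$.

Averaging over $s$ gives $\mathbb E\,b_{w,s}(x)^2\le8h$ for all $x$. For $\|x\|\le1$, Hoeffding's inequality gives the bound $\mathbb P(w^\top x\ge1/8)\le e^{-d/128}\le1/(8T)$.

Take $\lambda=8h/\Delta$, and choose $h\asymp(\Delta/T)^{1/(3\nu+1)}$ so that $\lambda\epsilon^3T=1/8$. For large $T$ we have $1/(8T)\le\lambda\epsilon\le1/32$, so Lemma 6 applies. It gives regret $\gtrsim T(\Delta/T)^{\nu/(3\nu+1)}$, which implies (b).

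If queries are confined to the unit ball, the second-moment condition of Lemma 6 is needed only there. The same bumps with $f_0=0$, $h=1/8$ and $\lambda\epsilon=e^{-d/128}$ then give linear regret until $T=e^{\Omega(d)}$, for large $d$. This is the claim made in Section 6.

**(c).** We have the identity
$$12x_i^2x_j^2=(x_i+x_j)^4+(x_i-x_j)^4-2x_i^4-2x_j^4 .$$
It shows that $-(\|x\|^2-\frac14)^2=\sum_{j\le m}p_j(w_j^\top x)$ for univariate polynomials $p_j$, using the $m=d^2$ directions $e_i$ and $(e_i\pm e_{i'})/\sqrt2$ with $i<i'$.

Let $A=1+m\max_j\max_{[-2,2]}|p_j|$, and consider
$$\sum_j\big(p_j(w_j^\top x)+A\big)\,\beta(w_j^\top x/2).$$
If all $|w_j^\top x|\le2$, this sum is at most $mA-(\|x\|^2-\frac14)^2$, with equality in the unit ball. Otherwise it is at most $mA-1$. Let $f_0$ be a positive multiple of the sum whose component norms add up to at most $1/2$. Then $f_0$ is maximal on the sphere of radius $1/2$, and
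$$F_{f_0}(x)\gtrsim\min(1,\varrho^2),\qquad \varrho=\big|\|x\|-\tfrac12\big|.$$

This uses $d^2$ directions, and we need room for one more. We therefore represent the terms in $x_1,x_2,x_3$ more economically. For the six unit vectors $u_1,\dots,u_6$ along the axes of a regular icosahedron, $\sum_a(u_a^\top x)^4=\frac65(x_1^2+x_2^2+x_3^2)^2$. Orient the icosahedron so that $u_1=e_1$. Then $u_2,\dots,u_6$ replace the six directions $(e_i\pm e_{i'})/\sqrt2$ with $i<i'\le3$. The construction of $f_0$ thus works with $m=d^2-1$.

Draw $w$ uniformly from the unit sphere, and set $b_w(x)=\beta((w^\top x-\frac12)/h)$ with $h\le1/4$. This equals one at $w/2$ and vanishes for $\|x\|<1/4$. The density of $w^\top x$ at $u$ is proportional to $\|x\|^{-1}(1-u^2/\|x\|^2)_+^{(d-3)/2}$. Since $(d-3)/2\ge\max(2,\nu)$,
$$\mathbb E\,b_w(x)^2\lesssim h\min(1,\varrho+h)^{(d-3)/2}\lesssim h\big(F_{f_0}(x)+\epsilon\big).$$
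Apply Lemma 6 with $\lambda\asymp h$ and with $h$ a small multiple of $T^{-1/(3\nu+1)}$.

**(e).** We may take $d=\lceil T^\delta\rceil$. The RKHS contains $p(t)e^{-t^2/2}$ for every polynomial $p$. Put $a=1/(2\sqrt d)$ and
$$\varphi(t)=(t^2-a^2+2)e^{-t^2/2}.$$
The norm of $\varphi$ is bounded uniformly in $d$. Its derivative with respect to $t^2$ is $\frac12(a^2-t^2)e^{-t^2/2}$. Hence $\varphi$ is maximal at $\pm a$, and $\varphi(a)-\varphi(t)\ge a^4$ for $|t|\ge2a$.

Let $f_0(x)=(c_2/d)\sum_i\varphi(x_i)$, with $c_2$ small enough that the component norms sum to at most $1/2$. Outside the unit ball its gap is at least $\Delta\asymp d^{-3}$.

Fix an integer $q>1/\delta$. Let $b(t)$ be the positive multiple of $t^qe^{-t^2/2}$ with supremum norm one, and put $\alpha=b(1/2)$. Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$, and set $b_w(x)=b(w^\top x)$. The point $w/2$ maximizes $f_0$, and $b_w(w/2)=\alpha$. For $\|x\|\le1$, Khintchine's inequality gives $\mathbb E\,b_w(x)^2\lesssim d^{-q}\le1/T$.

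Take $\lambda=1/\Delta$ and $\epsilon=(\Delta/(8T))^{1/3}$. Then $\lambda\epsilon\asymp d^2T^{-1/3}$, which dominates $1/T$ and tends to zero because $\delta<1/6$. For large $T$, we also have $\epsilon\|b\|_k\le1/2$ and $\epsilon<\Delta$. So every $f_0+\epsilon b_w$ attains its maximum in the unit ball and belongs to $\mathcal F_{d+1}$. Lemma 6 gives regret $\gtrsim T^{2/3}/d\gtrsim T^{2/3-\delta}$. ∎
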